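\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{{\mathbb{R}}}
\def\B{{\mathbb{B}}}
\def\I{{\mathbb{I}}}
\def\G{{\mathcal{G}}}
\def\E{{\mathcal{E}}}
\def\one{{\mathbf{1}}}
\def\AA{{\rm AA}}
\def\Gap{{\rm Gap}}
\def\eps{\varepsilon}
\def\ul{\underline}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{When Randomization Improves Adversarial Accuracy for Smooth Multiclass Data: an Answer using Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A randomized classifier draws its label after the attack has been chosen. With two classes, this never improves the optimal adversarial accuracy. With three or more it can, and characterizing the distributions for which it does is an open problem, studied so far for discrete distributions. In this paper, we solve the problem for generic smooth distributions, small attack radii $\eps$, and all strictly convex attack norms, including $\ell_p$ for $1<p<\infty$. We state the problem as a comparison of two Stackelberg games led by the Classifier. If three classes never meet in the Bayes partition, the gain from randomization is exactly zero. Otherwise it has exact order $\eps^{3/2}$. In the second case, no Nash equilibrium uses a deterministic classifier, and a finite mixture of ReLU networks is more robust than every single network of any size. The upper bounds hold for all norms, while the lower bound is shown to fail for $\ell_1$ and $\ell_\infty$.
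\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) can be misled by perturbations too small for a person to notice~\cite{Sz}. The standard defence is adversarial training~\cite{Madry}, which looks for one robust network. Other defences use randomness, by adding noise~\cite{Cohen} or by drawing one of several networks~\cite{Pinot,Meunier}. When the architecture is fixed, a mixture may win merely because it is more expressive than its members. To see whether randomness has any further value, one lets the Classifier use all measurable decision rules and asks:

{\bf Question $\mathbf{Q}_1$:} For which data distributions is some randomized classifier more robust than all deterministic classifiers?

{\bf Question $\mathbf{Q}_2$:} How large is the gain?

For two classes there is never a gain~\cite{GH23,GJK2}. For three classes, a gain occurs for three suitably placed points~\cite{GJK1,Dai}. Question $\mathbf{Q}_1$ was then posed by Gnecco Heredia et al.~\cite{GH25}, who gave necessary conditions for distributions with finite support.

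These results do not apply to data with densities. Moreover, for a finite support the gain disappears once the attack radius is small. So they leave open whether the gain is an artefact of special configurations. We will show that it is not: for smooth data and Euclidean attacks, it occurs at every small radius as soon as three classes meet transversally.

\subsection{Main contributions}

Let $\Gap(\eps)$ be the best adversarial accuracy of a randomized classifier minus that of a deterministic one. A {\em triple point} is a point at which at least three labels are most likely. Take any smooth positive class-conditional densities on $[0,1]^n$, almost any class prior, and any strictly convex norm. We prove that for all small $\eps$,
\[
\Gap(\eps)=
\begin{cases}
0 & \hbox{if there is no triple point,}\\
\Theta(\eps^{3/2}) & \hbox{if there is a triple point}
\end{cases}
\]
(see Theorem \ref{th-main}). This answers $\mathbf{Q}_1$ and $\mathbf{Q}_2$ for such data at small radii. Large radii are not treated.

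The lower bound needs only one nondegenerate triple point (see Theorem \ref{th-low}). For instance, it covers three Gaussians with a common covariance and non-collinear means. The upper bound holds for every norm (see Theorem \ref{th-up}). Among the $\ell_p$ norms, the lower bound theorem is true exactly for $1<p<\infty$ (see Example \ref{ex-poly}).

The game formulation comes from Gao, Liu, and Yu~\cite{GLY}. They let the Classifier commit first, so that the Adversary replies sample by sample and an equilibrium exists without convexity. They then ordered the values of the sequential and simultaneous games for a fixed architecture. We remove the restriction on the architecture and compare the commitment to a deterministic rule with the commitment to a random one. Because the reply is sample by sample, the leader can change its strategy in many small balls and add up the effects. Both bounds are obtained in this way, without using duality.

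\subsection{Related work}

In \cite{PJ}, a Nash equilibrium was shown to exist for the binary game over all classifiers. Existence of optimal binary classifiers was also proved in \cite{AFM,BGM}. In \cite{GJK1,GJK2}, the multiclass game over randomized classifiers was related to optimal transport and shown to have a saddle point. In \cite{Dai}, its value for finite data was expressed through a conflict hypergraph. In \cite{GH25}, it was proved that a gain for finite data requires a hole, an anti-hole, or a clique that is not a hyperedge. In \cite{Count}, conflict hypergraphs were used to treat countably many atoms.

For small radii and two classes, the adversarial risk was shown in \cite{BS} to converge, after rescaling, to a perimeter. Section \ref{sec-low} is a multiclass argument of that kind. In \cite{MMS}, optimal binary classifiers were located within $O(\sqrt\eps)$ of the Bayes classifier, and junctions were named as the difficulty of the multiclass case. Lemma \ref{lm-reset}(2) extends the homothety comparison of \cite[Lemma 5.1]{MMS}. Rounding two labels by a threshold is also known~\cite{BGM,GJK2}.

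Our limit game has the form of the convex relaxation of minimal partitions in \cite{Zach}, whose failure on a planar triple junction example was observed in \cite{CCP}. We need this failure for every partition, in every dimension and for every strictly convex norm. Lemma \ref{lm-elim} follows the pattern of the infiltration lemma~\cite{Leo}. The source of the gain is that one perturbation cannot defeat all members of a mixture, which is the matching penny effect of \cite{GH23}.

To our knowledge, earlier work gives neither a criterion for a gain nor its order for smooth multiclass data.

\vskip 10pt
Section \ref{sec-pre} fixes the notation, and section \ref{sec-game} sets up the games. Section \ref{sec-lim} studies a limit game at a triple point. The lower and upper bounds are proved in sections \ref{sec-low} and \ref{sec-up} and combined in section \ref{sec-main}. Section \ref{sec-conc} lists the remaining problems.

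\section{Preliminaries}
\label{sec-pre}

\subsection{Adversarial accuracy and triple points}

Let $n\ge2$ and $m\ge3$. Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$ and closed balls $\B(x,r)$. The volume of a set $E$ is $|E|$. The data distribution on $\R^n\times[m]$ is given by densities $p_1,\ldots,p_m\ge0$ with $\sum_i\int p_i=1$. The letters $c,C$ denote positive constants that do not depend on the attack radius.

Let $\Delta_m$ be the probability simplex, with vertices $e_1,\ldots,e_m$. A {\em randomized classifier} is a Borel map $f:\R^n\to\Delta_m$. It is {\em deterministic} if all its values are vertices. A DNN gives a deterministic classifier by taking the largest logit, with ties going to the smallest index. For an attack radius $\eps>0$, put
\[
\ul f_i(x)=\inf_{x'\in\B(x,\eps)}f_i(x'),\qquad
\AA(f)=\sum_{i=1}^m\int p_i\,\ul f_i\,dx .
\]
The sets $\{\ul f_i<t\}$ are analytic, so $\ul f_i$ is Lebesgue measurable. Let $V_d$ and $V_r$ be the suprema of the {\em adversarial accuracy} $\AA$ over deterministic and randomized classifiers, and let $\Gap(\eps)=V_r-V_d$. Evaluating $f$ at the midpoint of $x$ and $x'$ gives
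\begin{equation}
\label{eq-conf}
\ul f_j(x')+\sum_{i\ne j}\ul f_i(x)\le1\quad\hbox{whenever }\|x-x'\|\le2\eps .
\end{equation}

Let $S(x)$ be the set of {\em Bayes labels} at $x$, that is, the labels maximizing $p_i(x)$. We call $x$ a {\em triple point} if this maximum is positive and $S(x)$ has at least three elements. A triple point is {\em simple} if all $p_i$ are $C^1$ near $x$, there are exactly three Bayes labels, and their three gradients $\nabla p_i(x)$ are affinely independent.

\subsection{Functions of bounded variation}

For $g\in BV_{\rm loc}(\R^n)$, write $Dg=\nu|Dg|$ and define the measure $\|Dg\|_*=\|\nu\|_*|Dg|$. We use the product rule and the following standard facts~\cite{AFP,Maggi}.

(B1) For continuous $\zeta\ge0$ with compact support, $\int\zeta\,d\|Dg\|_*$ is the supremum of $\int\zeta\la\sigma,dDg\ra$ over smooth compactly supported fields $\sigma$ with $\|\sigma\|\le1$.

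(B2) There is a $c_1>0$ such that $c_1\|g\|_{L^{n/(n-1)}}\le\|Dg\|_*(\R^n)$ when $g$ has compact support.

(B3) If $g$ is an indicator function and $\Phi$ is an orientation preserving diffeomorphism of $\R^n$, then $D(g\circ\Phi^{-1})$ is the image under $\Phi$ of the measure $({\rm cof}\,\nabla\Phi)Dg$ \cite[Proposition 17.1]{Maggi}.

\section{Optimal classification as a Stackelberg game}
\label{sec-game}

This section explains what $\Gap(\eps)$ means for games and for DNNs.

\subsection{The sequential games}

{\bf The leader} is the Classifier. It chooses a deterministic classifier in game $\G_d$ and a randomized one in game $\G_r$.

{\bf The follower} is the Adversary. It sees the classifier and the true label, but not the random draw. An attack is a tuple $A=(A_1,\ldots,A_m)$ of measures such that $A_i$ has a coupling with $p_i\,dx$ that moves points by at most $\eps$.

{\bf The payoff} is the accuracy $\varphi(f,A)=\sum_i\int f_i\,dA_i$, which the leader maximizes and the follower minimizes.

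The next two results correspond to \cite[Lemma 3.3 and Theorem 3.5]{GLY}.

\begin{lemma}
\label{lm-br}
$\inf_A\varphi(f,A)=\AA(f)$, and the infimum is attained if $f$ is deterministic.
\end{lemma}
\begin{proof}
Integration against the couplings gives $\varphi(f,A)\ge\AA(f)$. For $\delta>0$, the measurable selection theorem \cite[Proposition 7.50]{BeSh} gives Lebesgue measurable maps $T_i$ with $T_i(x)\in\B(x,\eps)$ and $f_i(T_i(x))\le\ul f_i(x)+\delta$. Let $A_i$ be the image of $p_i\,dx$ under $T_i$. If $f$ is deterministic and $\delta<1$, then $f_i\circ T_i=\ul f_i$.
\end{proof}

\begin{theorem}
\label{th-exist}
Some deterministic classifier attains $V_d$. Hence $\G_d$ has a Stackelberg equilibrium.
\end{theorem}
\begin{proof}
Take a maximizing sequence. Let $K_i^k$ be the set of $x$ such that its $k$-th member equals $e_i$ on $\B(x,\eps)$, and put $d_i^k=\min\{{\rm dist}(\cdot,K_i^k),3\eps\}$. These functions are $1$-Lipschitz, and $d_i^k+d_j^k\ge2\eps$ for $i\ne j$. Along a subsequence they converge locally uniformly to functions $d_i$ with the same properties. By Fatou's lemma, $\sum_i\int_{\{d_i=0\}}p_i\ge V_d$.

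Let $h$ choose the smallest index minimizing $d_i$. If $d_i(x)=0$ and $d_j(x)>2\eps$ for all $j\ne i$, then $d_i\le\eps<d_j$ on $\B(x,\eps)$, so $\ul h_i(x)=1$. It remains to show that $\{d_j=2\eps\}$ is null. For $x$ in this set, a limit of nearly closest points of $K_j^k$ gives an $x'$ with $d_j(x')=0$ and $\|x-x'\|=2\eps$. The interior of $\B(x',2\eps)$ misses the set, so $x$ is not a density point of it. The Lebesgue density theorem finishes the proof.
\end{proof}

\subsection{Relation with Nash equilibria and with DNNs}

A {\em Nash equilibrium} of the simultaneous game is a pair $(f^*,A^*)$ such that $\varphi(f,A^*)\le\varphi(f^*,A^*)\le\varphi(f^*,A)$ for all randomized $f$ and all attacks $A$.

\begin{theorem}[{\cite[Theorem 2.5]{GJK2}}]
\label{th-saddle}
The simultaneous game has a Nash equilibrium.
\end{theorem}

\begin{prop}
\label{pr-nash}
Every Nash equilibrium has payoff $V_r$. There is one with a deterministic classifier if and only if $\Gap(\eps)=0$.
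\end{prop}
\begin{proof}
At an equilibrium, Lemma \ref{lm-br} gives $\AA(f)\le\varphi(f,A^*)\le\varphi(f^*,A^*)=\AA(f^*)$ for all $f$. This proves the first claim and the necessity. If $\Gap(\eps)=0$, take $h$ from Theorem \ref{th-exist} and $A^*$ from Theorem \ref{th-saddle}. Then $\varphi(f,A^*)\le V_r=\AA(h)\le\varphi(h,A)$ for all $f$ and $A$, so $(h,A^*)$ is an equilibrium.
\end{proof}

\begin{prop}
\label{pr-dnn}
The supremum of $\AA$ over ReLU DNNs is $V_d$. The supremum over uniform mixtures of finitely many ReLU DNNs is $V_r$.
\end{prop}
\begin{proof}
ReLU DNNs approximate continuous maps uniformly on compact sets~\cite{Leshno}. For deterministic $h$, choose compact sets $K_i\subset\{\ul h_i=1\}$ of nearly full $p_i$-mass. The compact sets $K_i+\B(0,\eps)$ are disjoint, so some continuous map equals $e_i$ on the $i$-th of them. A DNN approximating it within $1/3$ is robustly correct on each $K_i$. This proves the first claim.

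For randomized $f$ and $\delta>0$, Lusin's theorem gives a compact set $K$ of probability at least $1-\delta$ on which all $\ul f_i$ are continuous. The continuous functions
\[
g_i^k(x')=\max_{x\in K}\big(\ul f_i(x)-k(\|x-x'\|-\eps)_+\big)_+
\]
decrease in $k$ to a limit which is at most $f_i(x')$. By Dini's theorem, $\sum_ig_i^k\le1+\delta$ on $K'=K+\B(0,\eps)$ for some $k$. Approximate $g_i^k/(1+\delta)$ within $\delta$, subtract $\delta$, and take the positive part. This gives a ReLU map $g\ge0$ with $\sum_ig_i\le1$ on $K'$ and $\ul g_i\ge\ul f_i-3\delta$ on $K$.

Put $s_i=g_1+\cdots+g_i$ and $s_0=0$. The DNN with logits $\sum_{j<i}(t-s_j)$ outputs $i$ whenever $s_{i-1}<t<s_i$. If $t$ is uniform on $\{1/N,\ldots,N/N\}$, label $i$ has probability at least $g_i-1/N$ on $K'$. This mixture has adversarial accuracy at least $\AA(f)-4\delta-1/N$.
\end{proof}

\section{A limit game at a triple point}
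\label{sec-lim}

In this section and the next, the norm is strictly convex. Fix affinely independent $b_1,b_2,b_3\in\R^n$. For $u\in BV_{\rm loc}(\R^n;\Delta_3)$, define the locally finite signed measure
\[
\E(u)=\sum_{i=1}^3\big(\|Du_i\|_*-\la b_i,y\ra u_i\,dy\big).
\]
In section \ref{sec-low}, this will appear as the leader's loss near a triple point, magnified by $\eps^{-1/2}$. The first term is the damage done by the follower's best response.

A {\em partition} is such a map $\chi$ with values in $\{e_1,e_2,e_3\}$. It is {\em stable} if $\int d(\E(u)-\E(\chi))\ge0$ for every $u\in BV_{\rm loc}(\R^n;\Delta_3)$ that equals $\chi$ outside a compact set. Our goal is to prove that no partition is stable.

\subsection{Elimination of unlikely labels}

Put $\beta=\max_{i,j}\|b_i-b_j\|_*$.

\begin{lemma}
\label{lm-elim}
There is an $M_0$ such that, for every stable partition $\chi$ and every $k$, $\chi_k=0$ almost everywhere on $\{y:\max_i\la b_i-b_k,y\ra\ge M_0\}$.
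\end{lemma}
\begin{proof}
Let $y_0$ be in this set and sort the three numbers $\la b_i,y_0\ra$. One of the gaps above $\la b_k,y_0\ra$ is at least $M_0/2$. Let $J\ni k$ be the set of labels below that gap. Then
\[
\la b_j-b_i,y\ra\ge M:=M_0/2-2\beta\quad\hbox{for }i\in J,\ j\notin J,\ y\in\B(y_0,2).
\]
Let $E$ be the set where the label of $\chi$ is in $J$. Define $\chi'$ to be $\chi$ outside $E$, and the uniform distribution on the labels outside $J$ on $E$. We claim that
\[
\sum_i\|D\chi'_i\|_*\le\sum_i\|D\chi_i\|_*-\|D\one_E\|_* .
\]
If $J$ has two elements, then $\chi'$ is constant and $\one_E=1-\chi_j$ for the third label $j$. If $J=\{3\}$, say, then $\chi_1'=1-\chi_2'=(1+\chi_1-\chi_2)/2$, and the left side is $\|D(\chi_1-\chi_2)\|_*$. The claim follows in both cases.

Test stability with $u=\chi+\zeta(\chi'-\chi)$, where $\zeta$ is Lipschitz, takes values in $[0,1]$, and is supported in $\B(y_0,2)$. Since $\sum_i|\chi'_i-\chi_i|=2\cdot\one_E$, the product rule gives
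\[
\int\zeta\,d\|D\one_E\|_*+M\int_E\zeta\le2\int_E\|\nabla\zeta\|_* .
\]
By (B2), $c_1\|\zeta\one_E\|_{L^{n/(n-1)}}+M\int_E\zeta\le3\int_E\|\nabla\zeta\|_*$.

Put $v(s)=|E\cap\B(y_0,s)|$. Let $\zeta$ fall linearly from $1$ to $0$ as $\|y-y_0\|$ goes from $s$ to $s+\tau$, and let $\tau\to0$. We get $c_1v^{1-1/n}+Mv\le3v'$ for almost every $s\in(0,2)$.

If $v(1)>0$, then $w=v^{1/n}$ is Lipschitz on $[1,2]$ and satisfies $3nw'\ge c_1+Mw$. Hence $w(s)\ge c_1(s-1)/(3n)$, and integrating once more gives $w(2)\ge Mc_1/(18n^2)$. For large $M_0$, this contradicts $v(2)\le|\B(0,2)|$. So $v(1)=0$.
\end{proof}

\subsection{The gain from a random shift}

By strict convexity, two points of the unit ball are at distance $2$ only if they are opposite unit vectors. Three points cannot be pairwise opposite. By compactness, there is a $\kappa\in(0,1]$ such that
\begin{equation}
\label{eq-three}
\hbox{among any three points of $\B(0,1)$, two are within distance $2-2\kappa$.}
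\end{equation}
This is a case of Kottman's $P$-convexity~\cite{Kott}. Put $a=\kappa/8$. Fix a smooth even probability density $\rho$ that is supported in $\B(0,2)$, is positive on $\B(0,1)$, and gives mass at least $7/8$ to $\B(0,a)$. Write $\rho_r(y)=r^{-n}\rho(y/r)$.

We first show that smoothing a stable partition mixes all three labels on a set of volume at least of order $r^2$.

\begin{lemma}
\label{lm-top}
There are $R,c_2>0$ such that, for every stable partition $\chi$ and $0<r\le1$, the set
$Z_r=\{y\in\B(0,R):\min_i(\chi_i*\rho_r)(y)\ge1/4\}$
has volume at least $c_2r^2$.
\end{lemma}
\begin{proof}
Let $u=\chi*\rho_r$, $\bar u=(\frac13,\frac13,\frac13)$, and $\bar b=\frac13\sum_ib_i$. By affine independence, $\Lambda(y)=(\la b_i-\bar b,y\ra)_{i}$ maps $\R^n$ onto the plane $H=\{s\in\R^3:\sum_is_i=0\}$. By Lemma \ref{lm-elim}, $u_k(y)=0$ if $\max_i\Lambda_i(y)-\Lambda_k(y)\ge M_0+2\beta$. Therefore
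\[
\la u(y)-\bar u,\Lambda(y)\ra\ge\max_i\Lambda_i(y)-M_0-2\beta ,
\]
which is positive when $\Lambda(y)$ lies on a fixed large circle about $0$ in $H$.

Fix a plane complementary to $\ker\Lambda$, and identify each of its translates with $H$ through $\Lambda$. On each translate, the continuous field $u-\bar u$ takes values in $H$ and points outwards on that circle. By Brouwer's theorem it has a zero inside. As $u$ is $(C/r)$-Lipschitz, $\min_iu_i\ge1/4$ on a disc of radius $cr$ about this zero. Integrate over the translates by vectors in the unit ball of $\ker\Lambda$.
\end{proof}

Next we show that where all three labels are mixed, the follower cannot respond optimally to all the shifted partitions at once.

\begin{lemma}
\label{lm-gain}
There is a $c_3>0$ with the following property. If $\chi$ is a partition, $r>0$, and $\min_i(\chi_i*\rho_r)(y)\ge1/4$, then
\[
\sum_{i=1}^3\Big(\|D\chi_i\|_**\rho_r-\|\nabla(\chi_i*\rho_r)\|_*\Big)(y)\ge c_3/r .
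\]
\end{lemma}
\begin{proof}
By translation and scaling, take $y=0$ and $r=1$. Choose $\sigma_i\in\B(0,1)$ maximizing $\la\sigma_i,\nabla(\chi_i*\rho)(0)\ra$. The measure
\[
\mu_i=\|D\chi_i\|_*-\la\sigma_i,D\chi_i\ra
\]
is nonnegative, and the $i$-th term of the sum is $\gamma_i=\int\rho\,d\mu_i$. Thus $\mu_i(\B(0,1))\le C\gamma_i$.

For $v\in\B(\sigma_i,1)$, we have $-\la v,D\chi_i\ra=\la\sigma_i-v,D\chi_i\ra-\la\sigma_i,D\chi_i\ra\le\mu_i$. Let $P=\B(0,a)$. For $x\in P$, the segment from $x$ to $x+v/4$ lies in $\B(0,5/8)$. Mollifying, integrating along these segments, and passing to the limit, we obtain
\begin{equation}
\label{eq-push}
\int_P\big(\chi_i(x)-\chi_i(x+v/4)\big)_+dx\le\tfrac14\mu_i(\B(0,1))\le C\gamma_i .
\end{equation}

By \eqref{eq-three}, we may assume $\|\sigma_1-\sigma_2\|\le2-2\kappa$. With $w=(\sigma_1+\sigma_2)/2$, the ball $\B(w,\kappa)$ lies in both $\B(\sigma_1,1)$ and $\B(\sigma_2,1)$. Let $P'=\B(w/4,a)$ and $E_i=\{\chi_i=1\}$. For $x\in P$ and $x'\in P'$, we have $4(x'-x)\in\B(w,\kappa)$. So integrating \eqref{eq-push} over $v\in\B(w,\kappa)$ gives
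\[
|P\cap E_i|\cdot|P'\setminus E_i|\le C\gamma_i\qquad(i=1,2).
\]
The hypothesis gives $\int_{P\cap E_i}\rho\ge1/4-1/8$, so $|P\cap E_i|\ge c$ for both labels. Since $E_1$ and $E_2$ are disjoint, $|P'\setminus E_i|\ge|P'|/2$ for one of them. For that label, $\gamma_i\ge c_3$.
\end{proof}

\begin{theorem}
\label{th-unstable}
No partition is stable.
\end{theorem}
\begin{proof}
Suppose $\chi$ is stable. Take $R$ from Lemma \ref{lm-top} and a smooth compactly supported function $\theta$ equal to $1$ on $\B(0,R+4)$. For small $t\in\R^n$, the map $\Phi_t(y)=y+\theta(y)t$ is a diffeomorphism. Put
\[
\chi^t=\chi\circ\Phi_t^{-1},\qquad F(t)=\int d\big(\E(\chi^t)-\E(\chi)\big).
\]
Write $D\chi_i=\nu_i|D\chi_i|$. We have $\det\nabla\Phi_t=1+\la t,\nabla\theta\ra$, and (B3) gives
\begin{align*}
F(t)={}&\sum_i\int\Big(\big\|(1+\la t,\nabla\theta\ra)\nu_i-\la t,\nu_i\ra\nabla\theta\big\|_*-\|\nu_i\|_*\Big)\,d|D\chi_i|\\
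&-\sum_i\int\chi_i\big(\la b_i,\Phi_t(y)\ra\det\nabla\Phi_t-\la b_i,y\ra\big)\,dy .
\end{align*}
Both integrands vanish outside the support of $\theta$. The second line is a polynomial in $t$. The dual of a strictly convex norm is continuously differentiable away from $0$. Hence $F$ is differentiable at $0$, with $F(0)=0$. Since $\rho$ is even, $\int F\rho_r\,dt=o(r)$ as $r\to0$.

For small $r$, consider the mixture $u=\int\chi^t\rho_r(t)\,dt$, which equals $\chi$ outside the support of $\theta$. By convexity, the measure $\int\E(\chi^t)\rho_r(t)\,dt-\E(u)$ is nonnegative. On $\B(0,R+2)$ we have $\chi^t(y)=\chi(y-t)$. So on $\B(0,R)$, the density of this measure is the sum in Lemma \ref{lm-gain}. By Lemmas \ref{lm-top} and \ref{lm-gain},
\[
\int d\big(\E(u)-\E(\chi)\big)\le\int F\rho_r\,dt-\frac{c_3}{r}|Z_r|\le o(r)-c_2c_3r .
\]
This is negative for small $r$, contrary to stability.
\end{proof}

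\section{Lower bound for the gain from randomization}
\label{sec-low}

In this section, Theorem \ref{th-unstable} is transferred to a positive attack radius. Let $x_0$ be a simple triple point with Bayes labels $1,2,3$. Put $b_i=\nabla p_i(x_0)/p_1(x_0)$ and $\Sigma=\{p_1=p_2=p_3\}$.

Consider radii $\eps_k\to0$, points $z_k\in\Sigma$ with $z_k\to x_0$, and deterministic classifiers $h^k$. Call this sequence {\em almost stable} if, at radius $\eps_k$, every randomized $f$ that equals $h^k$ outside $\B(z_k,k\sqrt{\eps_k})$ satisfies
\[
\AA(f)\le\AA(h^k)+\eps_k^{(n+1)/2}/k .
\]
We will show that such a sequence would produce a stable partition.

We drop the index $k$ where possible. Put $\ell=\sqrt{\eps}$ and use the coordinates $x=z+\ell y$. In these coordinates the attack radius is $\ell$, and underlining denotes the infimum over $\B(y,\ell)$. Put $q_i(y)=p_i(z+\ell y)/p_1(z)$. There is a fixed $\alpha\in(0,1]$ such that, uniformly on each compact set,
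\begin{equation}
\label{eq-q}
(q_i-1)/\ell\to\la b_i,y\ra\quad(i\le3),\qquad q_i\le1-\alpha\quad(i>3,\ k\hbox{ large}).
\end{equation}
Define
\[
Q(f)=\frac1\ell\Big(1-\sum_iq_i\,\ul f_i\Big).
\]
Then $\AA(h)-\AA(f)=p_1(z)\ell^{n+1}\int(Q(f)-Q(h))\,dy$. So if $f^k$ equals $h^k$ for $y$ outside a fixed compact set, almost stability implies
\begin{equation}
\label{eq-as}
\liminf_{k\to\infty}\int\big(Q(f^k)-Q(h^k)\big)\,dy\ge0 .
\end{equation}
Let $N_k$ be the set of $y$ such that $h^k$ is not identically $e_1$, $e_2$, or $e_3$ on $\B(y,\ell)$.

\begin{lemma}
\label{lm-comp}
For an almost stable sequence and each $s>0$, $|N_k\cap\B(0,s)|=O(\ell)$. A subsequence of $h^k$ converges in $L^1_{\rm loc}(dy)$ to a partition $\chi$.
\end{lemma}
\begin{proof}
Let $f$ be $e_1$ on $\B(0,s)$ and $h$ elsewhere. Then $Q(f)\le C$ on $\B(0,s-\ell)$, $Q(f)\le1/\ell$ everywhere, and $Q(f)=Q(h)$ outside $\B(0,s+\ell)$. By \eqref{eq-as}, $\int_{\B(0,s+\ell)}Q(h)$ is bounded above. By \eqref{eq-q}, $Q(h)\ge\alpha\one_{N_k}/\ell-C$ on this ball. This proves the first claim.

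For $\|v\|\le1$, divide the segment from $y$ to $y+v$ into $\lceil\|v\|/\ell\rceil$ equal steps. If $h(y+v)\ne h(y)$, one of the steps starts in $N_k$. Hence
\begin{equation}
\label{eq-tr}
\int_{\B(0,s)}|h(y+v)-h(y)|\,dy\le C_s(\|v\|+\ell).
\end{equation}
So $h*\rho_\tau$ is within $O(\tau+\ell)$ of $h$ in $L^1(\B(0,s))$. For fixed $\tau$, these smoothed maps are bounded and equi-Lipschitz. A diagonal argument gives a subsequence of $h^k$ converging in $L^1_{\rm loc}$ to some $\chi$. Labels above $3$ occur only in $N_k$, so $\chi$ has values in $\{e_1,e_2,e_3\}$. The limit of \eqref{eq-tr} shows that $\chi\in BV_{\rm loc}$.
\end{proof}

\begin{lemma}
\label{lm-stab}
The partition $\chi$ in Lemma \ref{lm-comp} is stable.
\end{lemma}
\begin{proof}
Let $u\in BV_{\rm loc}(\R^n;\Delta_3)$ equal $\chi$ outside $\B(0,s)$. Take a smooth compactly supported $\zeta$ with values in $[0,1]$ that equals $1$ on $\B(0,s+2)$. Let $\Omega$ be the set of points within distance $1$ of the support of $\nabla\zeta$. Then $u=\chi$ on $\Omega$.

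We first prove
\begin{equation}
\label{eq-liminf}
\liminf_{k\to\infty}\int\zeta\,Q(h)\,dy\ge\int\zeta\,d\E(\chi).
\end{equation}
Since $\sum_ih_i=1$, \eqref{eq-q} gives, on the support of $\zeta$ and for large $k$,
\[
Q(h)\ge\sum_{i\le3}\Big(\frac{h_i-\ul h_i}{\ell}-\frac{q_i-1}{\ell}\,\ul h_i\Big).
\]
As $\ul h_i=h_i$ outside $N_k$, the second term tends to $\la b_i,y\ra\chi_i$ in $L^1_{\rm loc}$. For the first term, take $\sigma$ as in (B1). Then $\ul h_i(y)\le h_i(y-\ell\sigma(y))$. The change of variables $y'=y-\ell\sigma(y)$ gives
\[
\int\zeta\,\frac{h_i-\ul h_i}{\ell}\,dy\ge-\int h_i\,{\rm div}(\zeta\sigma)\,dy-O(\ell)\longrightarrow\int\zeta\la\sigma,dD\chi_i\ra .
\]
Taking the supremum over $\sigma$ proves \eqref{eq-liminf}.

We next build a competitor. Fix $\tau>0$, let $g=u*\rho_\tau$, and put $f=\zeta g+(1-\zeta)h$, where $g_i=0$ for $i>3$. For $y'\in\B(y,\ell)$,
\[
f(y')=\zeta(y)g(y')+(1-\zeta(y))h(y')+(\zeta(y')-\zeta(y))(g(y')-h(y')).
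\]
The last term vanishes if $y\notin\Omega$, and $h(y')=h(y)$ if $y\notin N_k$. Therefore
\[
Q(f)\le\zeta Q(g)+(1-\zeta)Q(h)+C\one_\Omega\big(|g-h|+\one_{N_k}+\ell/\tau\big),
\]
with $C$ independent of $k$ and $\tau$. Since $g$ is smooth, $\ul g_i=g_i-\ell\|\nabla g_i\|_*+O(\ell^2)$. So $Q(g)$ tends locally uniformly to the density of $\E(g)$. Now \eqref{eq-as} and \eqref{eq-liminf} yield
\[
0\le\int\zeta\,d\E(g)-\int\zeta\,d\E(\chi)+C\int_\Omega|g-\chi|\,dy .
\]
Let $\tau\to0$. The last integral tends to $0$, and
\[
\int\zeta\|\nabla g_i\|_*\,dy\le\int(\zeta*\rho_\tau)\,d\|Du_i\|_*\longrightarrow\int\zeta\,d\|Du_i\|_* .
\]
Hence $\int\zeta\,d(\E(u)-\E(\chi))\ge0$. This measure is supported in $\B(0,s)$, where $\zeta=1$.
\end{proof}

\begin{theorem}
\label{th-low}
Suppose that the norm is strictly convex and that the distribution has a simple triple point. Then there is a $c>0$ such that $\Gap(\eps)\ge c\,\eps^{3/2}$ for all sufficiently small $\eps$.
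\end{theorem}
\begin{proof}
By Lemmas \ref{lm-comp} and \ref{lm-stab} and Theorem \ref{th-unstable}, no sequence is almost stable. So there is an integer $k$ with the following property. For every $\eps<1/k$, every $z\in\Sigma\cap\B(x_0,1/k)$, and every deterministic $h$, some randomized modification of $h$ inside $\B(z,k\sqrt\eps)$ increases $\AA$ by more than $\eps^{(n+1)/2}/k$.

Near $x_0$, the set $\Sigma$ is a $C^1$ submanifold of dimension $n-2$. For small $\eps$, the set $\Sigma\cap\B(x_0,1/k)$ thus contains at least $c\,\eps^{-(n-2)/2}$ points at mutual distances greater than $2k\sqrt\eps+2\eps$. Given $h$, make the modifications at all these points together. Each ball $\B(x,\eps)$ meets at most one modified ball, so the gains add. Therefore
\[
V_r\ge\AA(h)+c\,\eps^{-(n-2)/2}\,\eps^{(n+1)/2}/k=\AA(h)+(c/k)\,\eps^{3/2}.
\]
Take the supremum over $h$.
\end{proof}

\section{Upper bound for the gain from randomization}
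\label{sec-up}

In this section the norm is arbitrary. We round a randomized classifier to a deterministic one, losing accuracy only where three labels are nearly tied. Let $\I=[0,1]$.

{\bf Assumption $A_1$}. The densities vanish outside $\I^n$. On $\I^n$ they are positive, and the functions $\psi_i=\ln p_i$ are $L$-Lipschitz.

Let $\psi_{(1)}\ge\psi_{(2)}\ge\cdots$ be the sorted values, and put
\[
T(t)=\{x\in\I^n:\psi_{(1)}(x)-\psi_{(3)}(x)\le t\}.
\]
Let $\ell=\sqrt\eps\le1/2$ and $M=7L+3n$. To {\em reset} $f$ at $z\in\I^n$ is to replace it by $e_j$ on $\B(z,\ell)$, where $j$ is a Bayes label at $z$.

\begin{lemma}
\label{lm-reset}
Under Assumption $A_1$, for every randomized $f$ and every $z\in\I^n$:

(1) Resetting $f$ at $z$ decreases $\AA$ by at most $C\ell^{n+1}$.

(2) It does not decrease $\AA$ if $\psi_{(1)}(z)-\psi_{(2)}(z)\ge M\ell$.
\end{lemma}
\begin{proof}
(1) The integrand $\sum_ip_i\ul f_i$ is at most $\max_ip_i$, and it is unchanged outside $\B(z,\ell+\eps)$. On $\B(z,\ell-\eps)$ it becomes $p_j\ge e^{-2L\ell}\max_ip_i$. The shell between these balls has volume $O(\ell^{n-1}\eps)=O(\ell^{n+1})$.

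(2) Let $\lambda=(\ell-\eps)/(\ell+\eps)$, $U=\B(z,\ell+\eps)\cap\I^n$, and $\Psi(x)=z+\lambda(x-z)$. The map $\Psi$ sends $U$ into $\B(z,\ell-\eps)\cap\I^n$ and moves points of $U$ by at most $2\eps$. By \eqref{eq-conf}, class $j$ gains at least
\[
\int_{\Psi(U)}p_j(1-\ul f_j)\,dx\ge\int_U\lambda^np_j(\Psi(x))\sum_{i\ne j}\ul f_i(x)\,dx .
\]
The other classes lose at most $\int_U\sum_{i\ne j}p_i\ul f_i\,dx$. We have $\lambda=(1-\ell)/(1+\ell)\ge e^{-3\ell}$. Also $\psi_j(\Psi(x))-\psi_i(x)\ge(M-2L)\ell\ge3n\ell$ for $x\in U$ and $i\ne j$. Thus $\lambda^np_j(\Psi(x))\ge p_i(x)$, and the gain covers the loss.
\end{proof}

\begin{theorem}
\label{th-up}
Under Assumption $A_1$, for any norm and $0<\eps\le1/4$,
\[
\Gap(\eps)\le C\sqrt\eps\,\big|T(3M\sqrt\eps)\big| .
\]
\end{theorem}
\begin{proof}
Choose a maximal set of {\em centres} in $\I^n$ at mutual distances greater than $\ell/2$. Since $\eps\le\ell/2$, each ball $\B(x,\eps)$ with $x\in\I^n$ lies in $\B(z,\ell)$ for some centre $z$. Give a centre $z$, and its ball $\B(z,\ell)$,
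\begin{itemize}
\item type 1 if $\psi_{(1)}(z)-\psi_{(2)}(z)\ge M\ell$;
\item type 2 if it is not of type 1 and $\psi_{(2)}(z)-\psi_{(3)}(z)\ge M\ell$;
\item type 3 otherwise.
\end{itemize}
For the centres of type 3, the sets $\B(z,\ell/4)\cap\I^n$ are disjoint, have volume at least $c\ell^n$, and lie in $T(3M\ell)$. So there are at most $C\ell^{-n}|T(3M\ell)|$ such centres.

Given a randomized $f$, reset it successively at all centres of types 1 and 3. The result $g$ is deterministic on the union $W$ of their balls. By Lemma \ref{lm-reset},
\[
\AA(g)\ge\AA(f)-C\ell\,|T(3M\ell)| .
\]
It remains to round $g$ without loss.

The {\em pair} of a centre $z$ of type 2 consists of its two most likely labels. Since $M>6L$, both are strictly more likely than all other labels at every point of $\I^n$ within $3\ell$ of $z$. Hence every centre within $3\ell$ of $z$ has its Bayes labels in this pair, and it has the same pair if it is of type 2.

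For $t\in(0,1)$, define a deterministic $h^t$ as follows. On $W$, let $h^t=g$. At a point $x'\notin W$ in a ball of type 2 with pair $j<k$, let
\begin{equation}
\label{eq-thr}
h^t(x')=e_k\ \hbox{ if }g_k(x')>t,\qquad h^t(x')=e_j\ \hbox{ otherwise}.
\end{equation}
This does not depend on the choice of the ball. Outside all the balls, let $h^t=e_1$.

Fix $x\in\I^n$. If $\B(x,\eps)\subset W$, the integrand of $\AA$ at $x$ is unchanged. Otherwise $\B(x,\eps)$ meets a ball $\B(z,\ell)$ of type 2, say with pair $j<k$. Every centre whose ball meets $\B(x,\eps)$ is within $2\ell+2\eps\le3\ell$ of $z$. So $g$ takes only the values $e_j,e_k$ on $W\cap\B(x,\eps)$, and \eqref{eq-thr} holds on all of $\B(x,\eps)$. Consequently
\[
\sum_ip_i(x)\,\ul h^t_i(x)\ge p_k(x)\,\one\{t<\ul g_k(x)\}+p_j(x)\,\one\Big\{t\ge1-\sum_{i\ne k}\ul g_i(x)\Big\}.
\]
The right side is jointly measurable in $(x,t)$. Its mean over $t$ is at least $\sum_ip_i(x)\ul g_i(x)$, because $p_j(x)\ge p_i(x)$ for all $i\ne k$. By Fubini's theorem, $\AA(h^t)\ge\AA(g)$ for some $t$.
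\end{proof}

\section{Comparing the games for smooth distributions}
\label{sec-main}

We now combine the two bounds under a transversality condition.

{\bf Assumption $A_2$}. The $\psi_i$ extend to $C^1$ functions near $\I^n$. For each $x\in\I^n$, the gradients $\nabla\psi_i(x)$, $i\in S(x)$, projected to the smallest face of $\I^n$ containing $x$, are affinely independent.

\begin{remark}
Assumption $A_2$ is generic. Let $p_i=\pi_ig_i$, with fixed positive $C^\infty$ densities $g_i$ on $\I^n$ and a prior $\pi$. For each set $S\ni j$ of labels, apply Sard's theorem to $(\ln g_i-\ln g_j)_{i\in S\setminus\{j\}}$ on each open face, including the interior. For almost every $\pi$, the vector $(\ln\pi_j-\ln\pi_i)_{i\in S\setminus\{j\}}$ is a regular value in all these finitely many cases. So $A_1$ and $A_2$ hold for almost every prior.
\end{remark}

\begin{lemma}
\label{lm-gen}
Under Assumptions $A_1$ and $A_2$, $|T(t)|=O(t^2)$ as $t\to0$. If there is a triple point, then there is a simple one in the interior of $\I^n$.
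\end{lemma}
\begin{proof}
The compact sets $T(t)$ decrease to the set $T(0)$ of triple points. Near $x\in T(0)$, the three most likely labels belong to $S(x)$. For distinct $i,j,k\in S(x)$, the map $(\psi_i-\psi_j,\psi_i-\psi_k)$ is a submersion near $x$. So the preimage of $[-t,t]^2$ has volume $O(t^2)$ there. A finite cover of $T(0)$ proves the first claim.

Let $x\in T(0)$ and $j\in S(x)$. By $A_2$, the map $(\psi_i-\psi_j)_{i\in S(x)\setminus\{j\}}$, restricted to the smallest face containing $x$, is a submersion at $x$. Move the coordinates that are fixed on this face slightly inwards. By the implicit function theorem, the map still takes any prescribed small value at a point near $x$. Prescribe two entries to be zero and the others, if any, to be negative. The resulting point is interior and has exactly three Bayes labels. Their gradients remain affinely independent by continuity.
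\end{proof}

\begin{theorem}
\label{th-main}
Suppose that Assumptions $A_1$ and $A_2$ hold and that the norm is strictly convex. There are $\eps_0,c,C>0$ such that the following hold for all $0<\eps<\eps_0$.

(1) If there is no triple point, then $\Gap(\eps)=0$, and the simultaneous game has a Nash equilibrium with a deterministic classifier.

(2) If there is a triple point, then
\[
c\,\eps^{3/2}\le\Gap(\eps)\le C\,\eps^{3/2},
\]
and no Nash equilibrium has a deterministic classifier. Moreover, the adversarial accuracy of some finite mixture of ReLU DNNs exceeds that of every single DNN by at least $c\,\eps^{3/2}/2$.

Part (1) and the upper bound in (2) hold for every norm.
\end{theorem}
\begin{proof}
If there is no triple point, $T(t)$ is empty for small $t$ by compactness, and Theorem \ref{th-up} gives $\Gap(\eps)=0$. Otherwise Lemma \ref{lm-gen} and Theorems \ref{th-low} and \ref{th-up} give the two bounds. The other statements follow from Propositions \ref{pr-nash} and \ref{pr-dnn}.
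\end{proof}

\begin{remark}
Against a fixed attack, the Classifier has a deterministic best reply. So the game with the Adversary as the leader has value $V_r$, by Theorem \ref{th-saddle} and Proposition \ref{pr-nash}. In case (2), the order of play therefore matters even for deterministic classifiers of unlimited capacity. Also, the optimal transport lower bound of \cite{GJK1,GJK2} equals $1-V_r$, so it misses the best deterministic adversarial risk by exactly the order $\eps^{3/2}$.
\end{remark}

The last example shows that the assumption on the norm in Theorem \ref{th-low} cannot be dropped.

\begin{example}
\label{ex-poly}
Take three Gaussian classes with a common covariance, non-collinear means $s_1,s_2,s_3$, and positive priors. The two log-likelihood ratios against class $1$ are affine with independent linear parts, so there is a simple triple point. By Theorem \ref{th-low}, $\Gap(\eps)\ge c\,\eps^{3/2}$ for small $\eps$ and every $\ell_p$ norm with $1<p<\infty$.

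Now take equal priors, identity covariance, and the following means, padded with zeros:
\[
\ell_\infty:\ (1,1),\ (-1,-1),\ (1,-1);\qquad\qquad \ell_1:\ (1,0),\ (-1,0),\ (0,1).
\]
In both cases $\|s_i\|=1$, the means have equal Euclidean length, and $\la s_i-s_j,s_i\ra=\|s_i-s_j\|_*$ for all $i,j$. Let $h$ choose the label maximizing $\la s_i,x\ra$, and let $A$ shift class $i$ by $-\eps s_i$.

For $\eps<1$, $h$ is a Bayes classifier for the shifted means $(1-\eps)s_i$, so it is a best reply to $A$. The shift $-\eps s_i$ minimizes $\la s_i-s_j,\cdot\ra$ on $\B(0,\eps)$ for both rivals $j$ at once, so $A$ is a best reply to $h$. By Proposition \ref{pr-nash}, $\Gap(\eps)=0$ for all $\eps<1$, although there is a simple triple point.
\end{example}

\section{Conclusion}
\label{sec-conc}

We compared the Stackelberg games in which the Classifier commits to a deterministic rule and to a randomized rule. For generic smooth data, a strictly convex norm, and a small radius, their values differ exactly when three classes meet in the Bayes partition. The difference then has order $\eps^{3/2}$, and a gain of this order is obtained by randomizing only within distance $O(\sqrt\eps)$ of the junction.

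Several problems remain. Our lower constant comes from compactness, and it would be useful to know whether $\eps^{-3/2}\Gap(\eps)$ has a limit. For $\ell_1$ and $\ell_\infty$ attacks, Theorem \ref{th-up} shows that a triple point is necessary for a gain at small radii under Assumption $A_1$, but we have no matching sufficient condition. Question $\mathbf{Q}_1$ for densities at large radii is also still open.

\end{document}
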